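# Minimax Rates for Kernel Regression on Persistence Diagrams of Two-Dimensional Fluid Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal, Nichols and Turner bound the mean squared error of kernel regression on persistence diagrams with at most $N$ points by $O(n^{-2/(2N+2)})$, and apply the method to cubical diagrams of vorticity fields. We determine how far this rate can be improved for such predictors. We consider unforced Navier–Stokes flow on the $2\pi$-periodic two-dimensional torus, with bounded initial vorticity and viscosity in $[\nu,\bar\nu]$, observed at a fixed time $t$ on an $M\times M$ grid. The risk is the worst case over designs and over bounded regression functions that are Lipschitz for a Wasserstein distance in degrees 0 and 1.

For fixed even $M\ge4$, the minimax rate is $n^{-2/(M^2+1)}$. If $M\gg(\log n)^{1/4}$ and $\log M\ll\sqrt{\log n}$, it is
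$$\exp\Big(-(1+o(1))\sqrt{8\nu t\log n/\pi}\Big),$$
with the same exponent as for regression on the entire field. For exact diagrams, computed without a grid, the constant in the exponent is strictly larger, by a factor of at most $\sqrt2$. The kernel estimator attains all the upper bounds.

## 1. Introduction

A persistence diagram records the levels at which components and holes enter and leave the sublevel sets of a function. Diagrams have been used to describe the patterns formed by fluid flows [13], which makes them natural predictors for quantities that depend on those patterns.

Aggarwal, Nichols and Turner [1] estimate $m(x)=\mathbb E[Y\mid X=x]$, for a diagram-valued predictor $X$, by local averaging in the Wasserstein distance. For Lipschitz $m$ and bounded diagrams with at most $N$ points, they obtain the rate $n^{-2/(2N+2)}$, so that $2N$ acts as a dimension. Their last experiment uses the cubical diagram of a vorticity snapshot on a periodic $512\times512$ grid. In that setting $N$ is determined by the grid, and the guarantee deteriorates without limit as the same flow is sampled more finely.

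In this paper, we ask what the true rate is for these predictors. There are two reasons to hope for an improvement: viscosity restricts the fields that can occur, and a diagram discards information about its field. We compute the gain from viscosity. We then show that, to leading order in the exponent, passing to the diagram gains nothing further over a wide range of grid sizes, although it does gain for exact diagrams.

The link between covering numbers and regression on metric spaces is well understood. Meister [16] obtains logarithmic minimax rates from an entropy condition, and Mas [15] obtains rates between logarithmic and polynomial for functional data. Recent minimax results for diagram-valued observations, such as [3, 11], concern testing. Our task is to find the covering numbers of the diagrams that a flow can produce.

On the topological side, [5, 8] bound the number of long bars of a regular function, and [12] bounds the effect of image resolution on a diagram. On the analytic side, the entropy of a set of solutions at a fixed time was studied for conservation laws in [2, 9], following a question of Lax. For the Navier–Stokes equation, analyticity [10] gives the entropy bound $O(\log^3(1/\epsilon))$. We find the order $\log^2(1/\epsilon)$ and its leading constant, which we have not seen in the literature. For this we adapt two classical tools, the step-by-step covering of attractors and the invariant cones of inertial manifold theory [18]. Iterated smoothing is also used for entropy bounds in [17].

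### 1.1 Our Contributions

Write $L=\log(1/\epsilon)$ and $\mathcal H=\pi L^2/(2\nu t)$. For the flows and diagrams defined in Section 2, we prove the following.

(i) *Entropy of Snapshots.* The $\epsilon$-entropy of the vorticity fields at time $t$ is $(1+o(1))\mathcal H$, however large the fixed bound on the initial data.

(ii) *Cubical Diagrams.* If $M\gg\sqrt L$ and $\log M\ll L$, their cubical diagrams also have entropy $(1+o(1))\mathcal H$. The lower bound comes from an oblique shear flow. The grid breaks its valleys into so many local minima that the birth times record any small band-limited perturbation.

(iii) *Exact Diagrams.* Without a grid, the entropy lies between $(\frac12-o(1))\mathcal H$ and $(1-c)\mathcal H$ for some $c>0$.

(iv) *Minimax Rates.* These bounds, together with one for coarse grids, give the rates in the abstract. For the bottleneck distance and large $n$, they show that the minimax risk is not monotone in the resolution.

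### 1.2 Outline

Section 2 defines the flows and their diagrams. Section 3 bounds the covering numbers, and Section 4 derives the minimax rates. Appendix A collects technical lemmas, and Appendix B proves the upper bound for exact diagrams.

## 2. Vorticity Fields and Persistence Diagrams

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$ carry its normalized area measure. The vorticity $\omega$ and velocity $u$ of a fluid with viscosity $\mu$ satisfy
$$\partial_s\omega+u\cdot\nabla\omega=\mu\Delta\omega,\qquad u=\nabla^\perp\Delta^{-1}\omega,\qquad \int_{\mathbb T}\omega=0. \tag{1}$$
Fix $R,t>0$ and $0<\nu\le\bar\nu<\infty$, and put $\kappa=\nu t$. Unless stated otherwise, positive constants $c,C$ depend only on these parameters and on the noise level in Section 4.

**Definition 2.1 (Snapshots).** A solution of (1) is *admissible* if $\mu\in[\nu,\bar\nu]$ and $\omega(0)$ is smooth with $\|\omega(0)\|_{L^\infty}\le R$. We write $\mathcal F$ for the set of values $\omega(t)$ of admissible solutions.

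**Definition 2.2 (Diagram Spaces).** For $M\ge4$, let $G_M\subset\mathbb T$ be the grid of spacing $2\pi/M$. Given $f$, filter the periodic cubical complex on $G_M$ by giving each cell the maximum of $f$ over its vertices. Let $X_M(f)$ be the pair of diagrams in degrees 0 and 1. Let $X_\infty(f)$ be the corresponding pair for the sublevel sets of $f$ on $\mathbb T$. Set $\mathcal V_M=X_M(\mathcal F)$ for $M\le\infty$.

For $p\in[1,\infty]$, the distance $d_p$ is the sum over the two degrees of the $p$-Wasserstein distances with ground metric $\ell^p$. Essential classes are matched to each other. These are the conventions of [1, Section 5], and $d_\infty\le d_p\le d_1$.

For $\rho\ge0$ we use the norms
$$\|f\|_\rho^2=\sum_{\xi\in\mathbb Z^2}(1+|\xi|^2)^4e^{2\rho|\xi|}|\hat f(\xi)|^2,\qquad \|f\|=\|f\|_0 .$$
They satisfy $\|f\|_{C^2}\le C\|f\|$ and $\|fg\|_\rho\le C\|f\|_\rho\|g\|_\rho$, uniformly in $\rho$. We rely on three classical facts.

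- Smooth data have unique global smooth solutions, which depend smoothly on the data. The norm $\|\omega(s)\|_{L^\infty}$ does not increase [14, 18].
- For each $s_0\in(0,t)$ there is $\rho_0>0$ such that $\|\omega(s)\|_{\rho_0}$ is bounded uniformly over admissible solutions and $s\in[s_0,t]$ [10].
- If $-\Delta\phi=\lambda\phi$ with $\lambda>0$, the transport term vanishes and $e^{-\mu\lambda s}\phi$ solves (1).

**Lemma 2.1 (Stability).** *For $M\le\infty$ we have $d_\infty(X_Mf,X_Mg)\le2\|f-g\|_{L^\infty}$. For finite $M$,*
$$d_1(X_Mf,X_Mg)\le CM^2\max_{G_M}|f-g|.$$
*On $\mathcal V_\infty$ we have $d_1\le C_\eta d_\infty^{1-\eta}$ for every $\eta\in(0,1)$.*

*Proof.* The first claim is the stability theorem [6, 7]. The second follows because the diagrams have $O(M^2)$ points.

For the third we argue as in [8]. By [5, Theorem 1.12], for each integer $k\ge2$, a positive function $f$ on $\mathbb T$ has at most $C_k(\|f\|_{H^k}/\delta)^{2/k}+4$ bars longer than $\delta$. Apply this to $f+2R$, noting that $\mathcal F$ is bounded in every $H^k$. Thus $f\in\mathcal F$ has $O_\eta(\delta^{-\eta})$ bars longer than $\delta$, and its bars of length at most $2\delta$ have total length $O_\eta(\delta^{1-\eta})$. Given a matching of bottleneck cost at most $\delta$, keep the pairs containing a bar longer than $\delta$ and send all other points to the diagonal. The 1-cost is $O_\eta(\delta^{1-\eta})$. ∎

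**Remark 2.1.** Let $\mathcal F_\nu\subset\mathcal F$ consist of the snapshots with $\mu=\nu$. If $\omega$ has viscosity $\mu$, then $(\nu/\mu)\omega(\nu s/\mu)$ has viscosity $\nu$. With the maximum principle, this gives $\mathcal F\subset[1,\bar\nu/\nu]\cdot\mathcal F_\nu$. A positive scalar only dilates a diagram, and discretizing it adds $O(\log(1/\epsilon))$ to the entropy in $L^\infty$ or $d_\infty$. This is negligible in Theorems 3.1, 3.3 and 3.4, and the upper bound in Theorem 3.2 uses only $|f|\le R$. We therefore take $\mu=\nu$ in all proofs.

The difference $w=\omega-\omega'$ of two solutions then satisfies
$$\partial_sw=\nu\Delta w-\operatorname{div}F,\qquad \|F\|_\rho\le C(\|\omega\|_\rho+\|\omega'\|_\rho)\|w\|_\rho, \tag{2}$$
where $F=uw+(u-u')\omega'$.

For an integer $\Lambda\ge1$, let $V$ be the space of real trigonometric polynomials with frequencies $0<|\xi|^2\le\Lambda$. Its dimension is $D\sim\pi\Lambda$. Let $P$ be the orthogonal projection onto $V$, let $Q=1-P$, and let $B(r)=\{v\in V:\|v\|<r\}$. All our lower bounds use the next lemma, which is proved in Appendix A.

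**Lemma 2.2 (Reachable Snapshots).** *There is $c_1>0$ with the following property. Let $0<\theta\le1$ and $r=c_1\theta/\sqrt\Lambda$. Suppose that $-\Delta\phi=\lambda\phi$ with $\lambda>0$ and $\|\phi\|\le re^{-\kappa\lambda}$, where $\phi=0$ is allowed. Then there are an open set $U\subset V$ and a $\theta$-Lipschitz map $\psi:U\to V^\perp$ with $\psi(0)=0$ such that:*

1. *$f_v:=\phi+v+\psi(v)$ belongs to $\mathcal F$ for every $v\in U$;*
2. *$U\supset B(re^{-\kappa(\Lambda+1)})$;*
3. *for every $r'\le r$,*
$$\operatorname{vol}(U\cap B(r'))\ge\operatorname{vol}B(r')\,\exp\Big(-\kappa\sum_{0<|\xi|^2\le\Lambda}(|\xi|^2+1)\Big).$$

## 3. Covering Numbers

**Definition 3.1 (Covering Number).** Let $\mathcal C(S,\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $S$. Its logarithm is the *entropy* of $S$. We use $L^\infty$ on $\mathcal F$ and $d_p$ on $\mathcal V_M$, with $p\in[1,\infty]$ arbitrary unless specified.

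Throughout, $L=\log(1/\epsilon)$ and $\mathcal H=\pi L^2/(2\kappa)$, and asymptotics are as $\epsilon\to0$. We begin with the fields themselves.

**Theorem 3.1 (Upper Bound for Snapshots).** *We have $\log\mathcal C(\mathcal F,\epsilon)\le(1+o(1))\mathcal H$. More precisely, for admissible solutions with viscosity $\nu$, the following hold in the norm $\|\cdot\|$.*

*(a) For fixed $s_1\in(0,t]$, the set of values $\omega(s_1)$ has entropy at most $(1+o(1))\pi L^2/(2\nu s_1)$.*

*(b) For fixed $\eta\in(0,1)$, the set of values $\omega(t)$ with $\|\omega(t)\|_{L^2}\le e^{-\eta L}$ has entropy at most $(1-\eta^2/8+o(1))\mathcal H$.*

*Proof.* (a) Fix $s_0\in(0,s_1)$ and $A\ge1$. Let $C'\ge1$ bound $\|\omega(s)\|$ on $[s_0,t]$, and put
$$J=\lceil(L+\log(2C'))/A\rceil,\qquad \tau=(s_1-s_0)/J,\qquad r_j=2C'e^{-Aj}.$$
We refine a partition of the solutions so that, after $j$ steps, each class has diameter at most $r_j$ at time $s=s_0+j\tau$. One class suffices for $j=0$, and $r_J\le\epsilon$.

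We have $\|e^{\nu\tau\Delta}\operatorname{div}F\|\le(\nu\tau)^{-1/2}\|F\|$. Duhamel's formula for (2) therefore gives, for two solutions in one class and large $L$,
$$\|w(s+\tau)-e^{\nu\tau\Delta}w(s)\|\le C_{s_0}\sqrt\tau\,r_j\le r_{j+1}/4 .$$
The functions $e^{\nu\tau\Delta}\omega(s)$ from one class lie in a translate of the ellipsoid with semi-axes $r_je^{-\nu\tau|\xi|^2}$. Split this ellipsoid into sets of diameter $r_{j+1}/4$. The resulting classes have diameter at most $r_{j+1}/2$ at time $s+\tau$. By Lemma A.1, the logarithm of the number of sets is at most
$$\sum_{\xi\ne0}(A+4-\nu\tau|\xi|^2)_+=(1+o(1))\frac{\pi(A+4)^2}{2\nu\tau}. \tag{3}$$
The $J$ steps together cost
$$(1+o(1))\Big(1+\frac4A\Big)^2\frac{\pi L^2}{2\nu(s_1-s_0)}.$$
Now let $A\to\infty$ and $s_0\to0$.

(b) Take $s_1=t$ and $\Lambda=\lfloor\eta L/(2\kappa)\rfloor$. By Lemma A.2, the solutions in question are exponentially small in $L$ on $[s_0,t]$, so Lemma A.3 applies with $\theta=1$. If $\|Qw(s)\|\le\|Pw(s)\|$, it gives, for large $L$,
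$$\|w(s)\|\le2e^{\kappa(\Lambda+1)}\|Pw(t)\|\le4(1+\Lambda)^2e^{\kappa(\Lambda+1)-\eta L}\le e^{-\eta L/3}.$$
Hence in every case $\|w(s)\|\le\max(2\|Qw(s)\|,e^{-\eta L/3})$.

During the first $\lfloor\eta J/4\rfloor$ steps we have $r_{j+1}\ge e^{-\eta L/3}$. In these steps it is enough to split the image of the ellipsoid under $Q$. This removes from (3) the $D$ terms with $|\xi|^2\le\Lambda$, each of which is at least $A/2$. The total saving is at least
$$(1+o(1))\,\frac{\eta J}4\cdot\pi\Lambda\cdot\frac A2=(1+o(1))\frac{\eta^2}{8}\mathcal H.$$
Again let $A\to\infty$ and $s_0\to0$. ∎

On a coarse grid, the number of pixels is the limiting factor.

**Theorem 3.2 (Coarse Grids).** *For even $M\ge4$ and $0<\epsilon\le1$,*
$$(e^{-CM^2}/\epsilon)^{M^2-1}\le\mathcal C(\mathcal V_M,\epsilon)\le(CM^2/\epsilon)^{M^2-1}.$$

*Proof.* Removing an open disc from the torus does not change $H_0$ or $H_1$. We may therefore raise one maximal vertex to the value $R$ without changing $X_M(f)$. There are $M^2\le2^{M^2-1}$ choices of this vertex. Discretizing the other values and applying Lemma 2.1 gives the upper bound.

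For the lower bound, take $\Lambda=M^2$. There is a linear map $E:\mathbb R^{G_M}\to V$ with $Ey|_{G_M}=y$ and $\|Ey\|\le CM^4\max|y|$. To construct it, take the real part of the discrete Fourier expansion with $|\xi_1|,|\xi_2|\le M/2$, and replace the constant function by $\cos Mx_1$.

Apply Lemma 2.2 with $\phi=0$ and $\theta=cM^{-4}$. On a cube $\max|y|\le e^{-CM^2}$, the map $y\mapsto f_{Ey}|_{G_M}$ is the identity plus a $\frac12$-Lipschitz map vanishing at 0. By the contraction principle, every grid function bounded by some $b=e^{-CM^2}$ is the restriction of a snapshot.

Order the vertices in three groups: those whose integer coordinates have odd sum, those with both coordinates even, and those with both coordinates odd. Adding a vertex from these groups changes the Euler characteristic by $1$, $-3$ and $1$ respectively. Since $H_2$ appears only at the last vertex, every other vertex supplies an endpoint of a bar in degree 0 or 1.

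Give the $i$-th vertex any value in $[(i-\frac14)b/M^2,\,ib/M^2]$. If $\epsilon<b/(4M^2)$, every bar is longer than $2\epsilon$. Two such functions whose diagrams are within $\epsilon$ must then agree within $\epsilon$ at the first $M^2-1$ vertices. Comparing volumes gives $\mathcal C(\mathcal V_M,\epsilon)\ge(b/(4M^2\epsilon))^{M^2-1}$. For larger $\epsilon$ this inequality is trivial. ∎

**Remark 3.1.** These diagrams have $M^2/2$ points in degree 0 and $M^2/4+1$ in degree 1. For even $M$, any bound $N$ on the total number of points in $\mathcal V_M$ thus exceeds $3M^2/4$.

The checkerboard above has frequency of order $M$, and on a fine grid viscosity damps it below $\epsilon$. We need a field of much lower frequency that still has many local minima on the grid.

**Lemma 3.1 (Oblique Shear Flow).** *Let $q\ge4$ be even, and suppose that $K=\sqrt\Lambda\ge q^2$ and $M\ge5qK$. Put*
$$j=\lceil4K/q^2\rceil+1,\qquad \phi_0(x)=-\cos\big(j(qx_1+(q+1)x_2)\big).$$
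*There is a set $Z\subset G_M$ of $D$ points such that:*

1. *$\phi_0(z')-\phi_0(z)\ge M^{-2}$ whenever $z\in Z$ and $z'$ is one of its four neighbours;*
2. *$\|v\|_{L^\infty}\le D\,8^KM^q\max_Z|v|$ for all $v\in V$.*

*Proof.* Let $\delta=2\pi/M$. The hypotheses give $jq\le3K/2$ and $jq\delta\le1$. Use the coordinates
$$y_1=qx_1+(q+1)x_2,\qquad y_2=x_1+x_2.$$
This change of variables is unimodular, so it permutes $G_M$. The valleys of $\phi_0$ are the $j$ circles $y_1=2\pi k/j$. For each $k$, choose $q/2$ multiples of $\delta$ within $q\delta/4$ of $2\pi k/j$, and call them *nodes*. Let $Z_0$ be the set of grid points whose coordinate $y_1$ is a node.

A step to a neighbour changes $y_1$ by $\pm q\delta$ or $\pm(q+1)\delta$. From $Z_0$, it leads to a value of $y_1$ between $3q\delta/4$ and $2q\delta$ from the same valley. Since $2jq\delta<\pi$, the increase in $\phi_0$ is at least
$$\cos(jq\delta/4)-\cos(3jq\delta/4)\ge(jq\delta/\pi)^2\ge M^{-2}.$$
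This proves the first property on all of $Z_0$.

Write $\xi\cdot x=\alpha y_1+\beta y_2$, so that $\beta=(q+1)\xi_1-q\xi_2$ and $\alpha=(\xi_1-\beta)/q$ are integers. Expand $v=\sum_\beta v_\beta(y_1)e^{i\beta y_2}$. Since $|\beta|<M/2$, the discrete Fourier transform in $y_2$ gives $|v_\beta|\le\max_{Z_0}|v|$ at every node.

For fixed $\beta$, the integer $\alpha$ lies in an interval of length $2K/q$. Up to a factor of modulus one, $v_\beta$ is thus a polynomial in $e^{iy_1}$ of degree at most $2K/q$. There are $jq/2\ge2K/q+1$ nodes, so Lagrange interpolation recovers it.

On the unit circle, two nodes from the same valley are at least $4/M$ apart. Two nodes from valleys whose indices differ by $k$ are at least
$$|1-e^{2\pi ik/j}|-q\delta/2\ge\tfrac12|1-e^{2\pi ik/j}|$$
apart. Since $\prod_{k=1}^{j-1}|1-e^{2\pi ik/j}|=j$, each Lagrange basis polynomial is bounded on the circle by
$$M^{q/2}\prod_{k=1}^{j-1}\Big(\frac4{|1-e^{2\pi ik/j}|}\Big)^{q/2}\le M^{q/2}2^{jq}.$$
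Summing over the nodes and over at most $M$ values of $\beta$ gives $\|v\|_{L^\infty}\le8^KM^q\max_{Z_0}|v|$.

Finally, choose $D$ points of $Z_0$ that maximize the absolute determinant of the evaluation matrix of a basis of $V$. Call this set $Z$. Cramer's rule gives $\max_{Z_0}|v|\le D\max_Z|v|$. ∎

**Theorem 3.3 (Fine Grids).** *If $M/\sqrt L\to\infty$ and $\log M=o(L)$, then*
$$\log\mathcal C(\mathcal V_M,\epsilon)=(1+o(1))\mathcal H.$$
*Moreover, $\log\mathcal C(\mathcal F,\epsilon)=(1+o(1))\mathcal H$.*

*Proof.* Lemma 2.1 gives $\mathcal C(\mathcal V_M,\epsilon)\le\mathcal C(\mathcal F,c\epsilon/M^2)$, so the upper bound follows from Theorem 3.1. It suffices to prove the lower bound for $p=\infty$.

Fix an even $q\ge8$, take $\Lambda=\lfloor L/\kappa\rfloor$, and apply Lemma 3.1. The eigenvalue $\lambda\le3j^2q^2$ of $\phi_0$ satisfies $\kappa\lambda\le(48+o(1))L/q^2$. For $v\in V$ we have
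$$\|v\|\le\Gamma\max_Z|v|,\qquad\Gamma=(1+\Lambda)^2D\,8^KM^q=e^{o(L)}.$$
Apply Lemma 2.2 with $\theta=c/\Gamma$ and $\phi=a\phi_0$, where $a=re^{-\kappa\lambda}/\|\phi_0\|$. For small $c$, the Lipschitz bound on $\psi$ gives
$$\|v-v'\|\le2\Gamma\max_Z|f_v-f_{v'}|\qquad(v,v'\in U). \tag{4}$$

Put $r'=caM^{-2}=e^{-\kappa\lambda-o(L)}$. For $v\in U\cap B(r')$, the value of $f_v$ at each $z\in Z$ is below its four neighbouring values by at least $aM^{-2}/2$. This exceeds $2\epsilon$ for large $L$. Hence $f_v(z)$ is the birth time of a degree 0 bar longer than $2\epsilon$.

Consider a set of such $v$ whose diagrams have diameter at most $\epsilon$, and fix one of those diagrams. It has at most $M^2$ birth times in degree 0, and each $f_v(z)$ lies within $\epsilon$ of one of them. By (4), the set is covered by $M^{2D}$ balls of radius $4\Gamma\epsilon$ in $V$. Part 3 of Lemma 2.2 now yields
$$\log\mathcal C(\mathcal V_M,\epsilon)\ge D\log\frac{r'}{4\Gamma M^2\epsilon}-\kappa\sum_{0<|\xi|^2\le\Lambda}(|\xi|^2+1).$$
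The logarithm on the right is $L-\kappa\lambda-o(L)$. Also $DL\sim2\mathcal H$, and the subtracted term is asymptotic to $\kappa\pi\Lambda^2/2\sim\mathcal H$. The right side is therefore at least $(1-96/q^2-o(1))\mathcal H$. Let $q\to\infty$.

For the last claim, take $M=\lceil L\rceil$ and use Lemma 2.1. ∎

**Theorem 3.4 (Exact Diagrams).** *There is $c>0$ such that, for small $\epsilon$,*
$$(\tfrac12-o(1))\mathcal H\le\log\mathcal C(\mathcal V_\infty,\epsilon)\le(1-c)\mathcal H.$$
*The same bounds hold for $\mathcal V_M$ if $p=\infty$ and $M\epsilon\to\infty$.*

*Proof.* The upper bound is proved in Appendix B. For the lower bound, take $p=\infty$ and
$$k=\lfloor\sqrt{L/(2\kappa)}\rfloor,\qquad\Lambda=k^2-1,\qquad\phi_0=\cos kx_1+\cos kx_2.$$
The critical points of $\phi_0$ form the grid $G_{2k}$. The discrete Parseval identity gives $\|v\|\le k^4\max_{G_{2k}}|v|$ on $V$. Apply Lemma 2.2 with $\theta=ck^{-4}$ and $\phi=a\phi_0$, where $a=re^{-\kappa k^2}/\|\phi_0\|$. Then $B(\theta a)\subset U$ and $\theta a=e^{-L/2+o(L)}$.

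Every smooth $f$ with $\|f-\phi\|\le2\theta a$ is a Morse function. It has one critical point $z_f$ within $C\theta$ of each $z\in G_{2k}$, with the same index as $z$, and it has no others. Its critical values are close to $-2a$, $0$ or $2a$ according to the index, so all its bars have length at least $a>2\epsilon$. Apart from one global maximum, every critical value $\beta_z(f)=f(z_f)$ is an endpoint of a bar in degree 0 or 1.

The derivative of $\beta_z$ at $f$ in the direction $w$ is $w(z_f)=w(z)+O(\theta\|w\|)$. Integrating along a segment gives, for small $c$ and $v,v'\in B(\theta a)$,
$$\max_z|\beta_z(f_v)-\beta_z(f_{v'})|\ge(k^{-4}-C\theta)\|v-v'\|\ge\tfrac12k^{-4}\|v-v'\|.$$

Consider again a set of $v$ whose diagrams have diameter at most $\epsilon$. All but one of the values $\beta_z(f_v)$ lie within $\epsilon$ of one of the $4k^2$ critical values of a fixed member. The remaining value lies in $[-R,R]$. The set is therefore covered by $C(4k^2)^{4k^2}/\epsilon=e^{o(L^2)}$ balls of radius $4k^4\epsilon$. Comparing volumes gives entropy at least $DL/2-o(L^2)=(\frac12-o(1))\mathcal H$.

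Finally, the cubical filtration of $f\in\mathcal F$ is the sublevel filtration of a function within $C/M$ of $f$. Hence $d_\infty(X_Mf,X_\infty f)\le C/M$ by [6], which proves the last claim. ∎

## 4. Minimax Rates

**Definition 4.1 (Minimax Risk).** Fix $\sigma>0$. For a totally bounded metric space $S$, let
$$\mathcal R_n(S)=\inf_{\hat m_n}\ \sup\ \mathbb E|\hat m_n(X)-m(X)|^2 .$$
Here $\hat m_n$ is built from $n$ independent copies of $(X,Y)$. The supremum runs over all laws with $X\in S$ and $\operatorname{Var}(Y\mid X)=\sigma^2$ whose regression function $m:S\to[-1,1]$ is 1-Lipschitz.

The passage from covering numbers to risk is standard.

**Lemma 4.1 (Risk and Covering Numbers).** *Let $0<\epsilon\le1$. The estimator of [1] with the naive kernel and bandwidth $\epsilon$ has risk at most*
$$\epsilon^2+(2\sigma^2+1)\,\mathcal C(S,\epsilon)/n.$$
*Conversely, if $\mathcal C(S,\epsilon)\ge n\epsilon^2/\sigma^2$, then $\mathcal R_n(S)\ge\epsilon^2/32$.*

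*Proof.* The proof of [1, Theorem 4.3] bounds the risk by
$$\epsilon^2+\frac{2\sigma^2+1}{n}\int\frac{d\mathbb P(x)}{\mathbb P(d(X,x)\le\epsilon)}.$$
A set of diameter at most $\epsilon$ contributes at most 1 to the integral.

For the converse we use Assouad's argument. A maximal $\epsilon/2$-separated subset of $S$ has $k\ge\mathcal C(S,\epsilon)$ points. Let $X$ be uniform on it and let the noise be Gaussian. Every assignment of the values $\pm\epsilon/4$ to these points extends to a 1-Lipschitz function $S\to[-1,1]$. Changing one sign gives a Kullback–Leibler divergence of $n\epsilon^2/(8k\sigma^2)\le1/8$ between the sample laws, and so a total variation distance of at most $1/4$. Averaged over the signs, the squared error at each point is at least $\frac34(\epsilon/4)^2$. ∎

**Theorem 4.1 (Minimax Rates for Vorticity Diagrams).** *Let $p\in[1,\infty]$ and $a_n=\sqrt{8\nu t\log n/\pi}$.*

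*(i) For every even $M\ge4$ and every $n$,*
$$e^{-CM^2}n^{-2/(M^2+1)}\le\mathcal R_n(\mathcal V_M)\le CM^4n^{-2/(M^2+1)}.$$

*(ii) If $M/(\log n)^{1/4}\to\infty$ and $\log M=o(\sqrt{\log n})$, then*
$$\mathcal R_n(\mathcal V_M)=e^{-(1+o(1))a_n}.$$
*The same formula holds for $\mathcal R_n(\mathcal F)$.*

*(iii) There is $c>0$ such that, for large $n$,*
$$e^{-(\sqrt2+o(1))a_n}\le\mathcal R_n(\mathcal V_\infty)\le e^{-(1+c)a_n}.$$
*For $p=\infty$, these bounds also hold for $\mathcal V_M$ when $\log M\ge2\sqrt{\nu t\log n}$.*

*Each upper bound is attained by the naive kernel estimator with a suitable deterministic bandwidth.*

*Proof.* For (i), combine Theorem 3.2 with Lemma 4.1. Take $\epsilon=e^{-CM^2}n^{-1/(M^2+1)}$ for the lower bound and $\epsilon=CM^2n^{-1/(M^2+1)}$ for the upper bound. If the latter exceeds 1, use the trivial bound $4+\sigma^2$ on the risk of the estimator.

For (ii) and (iii), fix $\alpha\in[\frac12,1]$ and $\eta\in(0,\frac12)$. Define $\epsilon_\pm$ by
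$$\epsilon_\pm^2=\exp\big(-(1\pm\eta)a_n/\sqrt\alpha\big).$$
At these scales, $L\asymp\sqrt{\log n}$ and $\alpha\mathcal H=(1\pm\eta)^2\log n$. If the entropy at $\epsilon_-$ is at most $(\alpha+o(1))\mathcal H$, the kernel estimator has risk at most $\epsilon_-^2+n^{-\eta}$ for large $n$. If the entropy at $\epsilon_+$ is at least $(\alpha-o(1))\mathcal H$, every estimator has worst-case risk at least $\epsilon_+^2/32$. The hypotheses on $M$ allow us to apply Theorems 3.3 and 3.4 at these scales. Let $\eta\to0$. ∎

We can now compare with the rate $n^{-2/(2N+2)}$ of [1]. On a fixed even grid, the dimension $2N>3M^2/2$ can be lowered to $M^2-1$ and no further. For even grids in regime (ii), the expression $n^{-2/(2N+2)}$ is only $e^{-o(a_n)}$, whereas the same estimator achieves $e^{-(1+o(1))a_n}$. Writing this risk as $n^{-2/(d+2)}$ gives
$$d\sim\sqrt{\frac{\pi\log n}{2\nu t}}.$$
In this regime the effective dimension is governed by the smallest viscosity and the observation time, and the number of points plays no role at leading order. For the bottleneck distance, parts (i)–(iii) show that the risk on intermediate grids exceeds the risk on both coarse and very fine ones.

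**Remark 4.1.** These are worst-case statements, and the $o(1)$ terms depend on the fixed parameters. The designs in the lower bounds depend on $n$ and consist of flows of small amplitude. We make no claim about the particular ensemble, response or sample sizes in the experiment of [1]. The exact constant in (iii) remains open.

## Appendix A. Technical Lemmas

The three lemmas below are classical in nature. We prove the forms that we use.

**Lemma A.1 (Ellipsoids).** *An ellipsoid with semi-axes $a_i\to0$ in a Hilbert space has $\delta$-entropy at most $\sum_i\log_+(12a_i/\delta)$.*

*Proof.* Dropping the axes with $a_i<\delta/4$ moves points by at most $\delta/4$. Take a maximal $\delta/4$-separated set in the remaining ellipsoid $E$. The balls of radius $\delta/8$ about its points are disjoint and lie in $\frac32E$. Compare volumes. ∎

The next argument is due to Bardos and Tartar [4].

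**Lemma A.2 (Backward Smallness).** *For $s_0\in(0,t)$ there are $c',C'>0$, depending also on $s_0$, such that admissible solutions satisfy $\|\omega(s)\|\le C'\|\omega(t)\|_{L^2}^{c'}$ on $[s_0,t]$.*

*Proof.* For a nonzero solution, put $y=\log(R/\|\omega\|_{L^2})\ge0$ and $z=\|\nabla\omega\|_{L^2}^2/\|\omega\|_{L^2}^2$. Then $y'=\nu z$ and
$$\tfrac12z'\|\omega\|_{L^2}^2=-\nu\|(\Delta+z)\omega\|_{L^2}^2+\langle(\Delta+z)\omega,u\cdot\nabla\omega\rangle\le\frac{\|u\cdot\nabla\omega\|_{L^2}^2}{4\nu}.$$
Since $\|u\|_{L^\infty}\le CR$, we get $z'\le Cz$. It follows that
$$y(t)-y(s_0)\le te^{Ct}\min_{[0,s_0]}y'\le(t/s_0)e^{Ct}y(s_0).$$
As $y$ increases, this proves the claim with $\|\omega(s)\|_{L^2}$ on the left. Interpolating with the uniform $H^8$ bound completes the proof. ∎

**Lemma A.3 (Invariant Cone).** *There is $c_0>0$ with the following property. Let $0<\theta\le1$. Suppose that at time $s_0$ two solutions have norms at most $c_0\theta/\sqrt\Lambda$ and their difference satisfies $\|Qw\|\le\theta\|Pw\|$. Then for all $s\ge s_0$,*
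$$\|Qw\|\le\theta\|Pw\|,\qquad\|\partial_sPw-\nu\Delta Pw\|\le\tfrac\nu4\|Pw\|, \tag{5}$$
$$e^{-\nu(\Lambda+1)(s-s_0)}\|Pw(s_0)\|\le\|Pw(s)\|\le\|Pw(s_0)\|. \tag{6}$$

*Proof.* By (2) with $\omega'=0$,
$$\tfrac12\tfrac d{ds}\|\omega\|^2\le-\nu\|\nabla\omega\|^2+C\|\omega\|^2\|\nabla\omega\|.$$
Since $\|\omega\|\le\|\nabla\omega\|$, small norms do not increase. For small $c_0$ we therefore have $\|F\|\le\nu\theta\|w\|/(8\sqrt{\Lambda+1})$ at all later times.

Inside the cone, $\|w\|\le2\|Pw\|$. This gives the second inequality in (5), and hence
$$-\nu(\Lambda+\tfrac14)\le\tfrac d{ds}\log\|Pw\|\le0.$$
On the boundary $\|Qw\|=\theta\|Pw\|\neq0$, put $z=\|\nabla Qw\|/\|Qw\|\ge\sqrt{\Lambda+1}$. Then
$$\tfrac d{ds}\log\|Qw\|\le-\nu z^2+\frac{\nu z}{4\sqrt{\Lambda+1}}\le-\nu(\Lambda+\tfrac34).$$
The ratio $\|Qw\|/\|Pw\|$ strictly decreases there, so $w$ cannot leave the cone. Integration gives (6). ∎

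*Proof of Lemma 2.2.* For $g$ in the closure of $B(r)$, let $\omega_g$ be the solution starting from $e^{\kappa\lambda}\phi+g$. For small $c_1$, these solutions are admissible and every pair satisfies the hypotheses of Lemma A.3 at time 0. Also $\omega_0(t)=\phi$.

Put $T_sg=P(\omega_g(s)-\omega_0(s))$. By (6), $T_t$ is injective and 1-Lipschitz. Define $U=T_t(B(r))$ and $\psi(T_tg)=Q(\omega_g(t)-\phi)$. Then part 1 holds, and $\psi$ is $\theta$-Lipschitz by (5).

The set $U$ is open by invariance of domain. Its boundary lies in the image of the sphere of radius $r$, which by (6) avoids $B(re^{-\kappa(\Lambda+1)})$. This gives part 2.

Let $J_s$ be the differential of $T_s$ at a point. It is invertible by (6). By (5), it satisfies $\partial_sJ_s=(\nu\Delta+E_s)J_s$ for an operator $E_s$ of norm at most $\nu$. Liouville's formula gives
$$\log\det J_t\ge-\kappa\sum_{0<|\xi|^2\le\Lambda}(|\xi|^2+1).$$
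Since $T_t(B(r'))\subset U\cap B(r')$, part 3 follows. ∎

## Appendix B. Additional Proofs

We prove the upper bound in Theorem 3.4. Once a snapshot is known approximately, its exact diagram depends only on its values where the gradient is small. We show that these values have less entropy than the whole field. The first lemma uses the method of [10].

**Lemma B.1 (Wide Strips).** *There is $c_2>0$ with the following property. Let $\ell\ge1$ and $\rho=c_2\sqrt\ell$. An admissible solution with $\|\omega(t)\|_{L^2}\le Re^{1-\ell}$ has $\|\omega(s)\|_{2\rho}\le C$ on $[t/2,t]$. The difference of two such solutions satisfies*
$$\|w(t)\|_\rho\le e^{C\ell/\tau}\|w(t-\tau)\|\qquad(0<\tau\le t/2).$$

*Proof.* Let $\varrho(s)$ increase from 0 at constant speed $b$. By (2) and Young's inequality,
$$\begin{aligned}\tfrac12\tfrac d{ds}\|w\|_\varrho^2&\le-\nu\|\nabla w\|_\varrho^2+(b\|w\|_\varrho+\|F\|_\varrho)\|\nabla w\|_\varrho\\&\le C(b+\|\omega\|_\varrho+\|\omega'\|_\varrho)^2\|w\|_\varrho^2 .\end{aligned}\tag{7}$$
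To ensure that all norms are finite, one runs the argument with the weights $e^{\varrho\min(|\xi|,k)}$, which obey the same product inequality, and then lets $k\to\infty$.

Lemma A.2 gives $\|\omega\|\le Ce^{-c\ell}$ on $[t/4,t]$. For $s\in[t/2,t]$, apply (7) on $[s-t/4,s]$ with $\omega'=0$ and $b=8\rho/t$. As long as $\|\omega\|_\varrho\le1$, it is at most $C\exp(-c\ell+Cc_2^2\ell)$. There is thus an $\ell_0$ such that, for all small $c_2$ and all $\ell\ge\ell_0$, the norm never reaches 1. For $\ell<\ell_0$, decrease $c_2$ and use the uniform analyticity from Section 2.

For the second claim, apply (7) on $[t-\tau,t]$ with $b=\rho/\tau$. ∎

**Lemma B.2 (Restriction to a Thin Set).** *Let $\rho=c_2\sqrt\ell$, $A\ge\ell\ge1$ and $\delta=e^{-A}$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_\rho$ among real functions on $\mathbb T$. Suppose that $g\in\mathcal B$ has $\|g\|_{L^\infty}\ge ce^{-\ell}$, and put $\Sigma=\{|g|\le\delta\}$. Then $\mathcal B$ splits into at most $e^{CA^2}$ sets of diameter at most $C\delta$ in the supremum norm on $\Sigma$.*

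*Proof.* We first show that
$$\int_{\mathbb T}\log|g|\ge-C\ell. \tag{8}$$
Let $G$ be $2\pi$-periodic, real on $\mathbb R$, and holomorphic with $|G|\le1$ on $|\operatorname{Im}z|<c_2$. By the maximum principle, some $z$ with $\operatorname{Im}z=c_2/2$ has $|G(z)|\ge\sup_{\mathbb R}|G|$. The periodized Poisson kernel of the strip $0<\operatorname{Im}z<c_2$ at this point is bounded below. Since $\log|G|$ is subharmonic and nonpositive, we obtain
$$\int_0^{2\pi}\log|G|\ge C\log\sup_{\mathbb R}|G|.$$
Apply this to $g/C$ in the variable $x_1$, for each $x_2$. Then apply it in $x_2$, along a line through a maximum point of $|g|$. This proves (8).

Let $E$ be the space of real trigonometric polynomials with $\rho|\xi|\le A$, constants included. Its dimension is $d\le CA^2/\ell$. Put $W=\sum_\xi(A-\rho|\xi|)_+$. We bound the volume factor of the map $h\mapsto gh$ from $(E,\|\cdot\|_\rho)$ to $(gE,\|\cdot\|)$ in three steps. Products run over the frequencies of $E$.

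1. Changing the norm on $E$ to $L^2$ contributes $\prod(1+|\xi|^2)^{-2}e^{-\rho|\xi|}$.
2. Multiplication by $g$ in $L^2$ contributes at least $\exp(d\int\log|g|)$, an inequality going back to Szegő. Indeed, choose an orthonormal basis $e_i$ of $E$ with the $ge_i$ orthogonal. Jensen's inequality gives $\log\|ge_i\|_{L^2}\ge\int e_i^2\log|g|$, and $\sum e_i^2\equiv d$ by translation invariance.
3. Changing the norm on $gE$ from $L^2$ to $\|\cdot\|$ contributes at least $\prod(1+|\xi|^2)^2$. This is the min–max principle, since $E$ is spanned by the $d$ lowest modes.

By (8) and a volume comparison, there are at least $e^{W-CA^2}$ functions $h_k\in\mathcal B$ whose products $gh_k$ are $\delta$-separated in $\|\cdot\|$.

Choose $C_*$ with $\|f\|_{L^\infty}\le C_*\|f\|$ for all $f$. Let $w_1,\dots,w_I\in\mathcal B$ be $3C_*\delta$-separated on $\Sigma$. Since $|gh_k|\le C_*\delta$ on $\Sigma$, all the sums $w_i+gh_k$ are $\delta$-separated in $\|\cdot\|$. They lie in $C\mathcal B$, an ellipsoid with semi-axes $Ce^{-\rho|\xi|}$. Lemma A.1 gives
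$$\log I+W-CA^2\le\sum_\xi(A+C-\rho|\xi|)_+\le W+CA^2 .$$
Hence $\log I\le CA^2$, and a maximal family $(w_i)$ gives the required partition. ∎

**Lemma B.3 (Dependence on the Near-Critical Set).** *Let $f,w$ be smooth, with $\|\nabla w\|_{L^\infty}\le b$ for some $b>0$. Then*
$$d_\infty(X_\infty(f),X_\infty(f+w))\le2\sup_{\{|\nabla f|\le3b\}}|w|.$$

*Proof.* We use Moser's deformation argument. Choose a smooth $\chi:\mathbb T\to[0,1]$ equal to 1 where $|\nabla f|\le2b$ and to 0 where $|\nabla f|\ge3b$. Put $f_s=f+sw$, and let $\Phi_s$ be the flow of the smooth vector field
$$-(1-\chi)\,w\,\nabla f_s/|\nabla f_s|^2.$$
Then $\partial_s(f_s\circ\Phi_s)=(\chi w)\circ\Phi_s$, so $\|f_1\circ\Phi_1-f\|_{L^\infty}\le\|\chi w\|_{L^\infty}$. Diagrams are invariant under diffeomorphisms, and Lemma 2.1 applies. ∎

*Proof of the upper bound in Theorem 3.4.* By the last part of Lemma 2.1, it suffices to take $p=\infty$. Fix a small $\gamma\in(0,\frac12)$. The constants below do not depend on $\gamma$.

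By Theorem 3.1(b), the snapshots with $\|f\|_{L^2}\le e^{-\gamma^2L}$ contribute entropy at most $(1-\gamma^4/8+o(1))\mathcal H$.

Sort the other solutions by the integer $\ell\ge1$ with $Re^{-\ell}<\|\omega(t)\|_{L^2}\le Re^{1-\ell}$. For large $L$ we have $\ell\le2\gamma^2L$. Partition them further by Theorem 3.1(a), at time $(1-\gamma)t$ and precision $e^{-(1-\gamma)L}$. The total number of classes is at most $\exp((1-\gamma+o(1))\mathcal H)$.

Fix a class and one of its snapshots $f^*$. Lemma B.1 with $\tau=\gamma t$ shows that every snapshot $f$ of the class satisfies
$$\|f-f^*\|_\rho\le e^A\epsilon,\qquad A=C\gamma L\ge\ell.$$
Take $g=c\,\partial_if^*$. Since $\|f^*\|_{2\rho}\le C$ and $\rho\ge c_2$, we have $g\in\mathcal B$ for small $c$. By Poincaré's inequality, $\|g\|_{L^\infty}\ge ce^{-\ell}$ for one choice of $i$. Apply Lemma B.2 to the functions $(f-f^*)/(e^A\epsilon)$. It splits the class into at most $e^{CA^2}$ pieces, in each of which snapshots agree within $C\epsilon$ on $\Sigma=\{|g|\le e^{-A}\}$.

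Differences within the class have gradient at most $b=Ce^A\epsilon$. If $\gamma$ is small enough that $A\le L/3$, then for large $L$,
$$\{|\nabla f|\le3b\}\subset\{|\nabla f^*|\le4b\}\subset\Sigma .$$
By Lemma B.3, the diagrams of each piece have diameter at most $C\epsilon$. Altogether,
$$\log\mathcal C(\mathcal V_\infty,C\epsilon)\le\Big(\max\big\{1-\tfrac{\gamma^4}8,\ 1-\gamma+C\gamma^2\big\}+o(1)\Big)\mathcal H.$$
The maximum is below 1 for small $\gamma$. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎
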